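# THE SPECTRUM OF A MARKOV CHAIN NEAR THE UNIT CIRCLE: FROBENIUS' THEOREM ON ALL TIME SCALES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A Markov chain with rare transitions may be almost periodic, with periods that vary with the place and the time scale. We ask which spectra this can produce. Call a *star* a list $(\rho(\omega)\omega)$ indexed by the $d$-th roots of unity, where $0\le\rho\le1$ and $\rho(\omega\omega')\ge\min(\rho(\omega),\rho(\omega'))$. Every union of stars is the spectrum of a non-negative matrix. We prove that, conversely, the spectrum of any non-negative $n\times n$ matrix of spectral radius at most one lies within hyperbolic distance $13\log n$ of a union of stars. The order $\log n$ is optimal. For chains with rare transitions we obtain the exponential rate at which each eigenvalue approaches the unit circle, and we characterise exactly the lists of rates that occur on $n$ states. We also prove that the singular values of the $(n-1)$-th power of an irreducible Markov matrix give the distances of all its eigenvalues to the unit circle, up to a factor polynomial in $n$. No smaller power has this property.

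LE SPECTRE D'UNE CHAÎNE DE MARKOV PRÈS DU CERCLE UNITÉ : Nous décrivons, à une distance hyperbolique $O(\log n)$ près, tous les spectres des matrices positives d'ordre $n$. Nous en déduisons les exposants des valeurs propres lentes d'une chaîne à transitions rares presque périodique, et nous relions ces valeurs propres aux valeurs singulières de la puissance $(n-1)$-ième du noyau.

## INTRODUCTION

In his notes on Markov chains with rare transitions, Catoni [2] allows the chain to be periodic at temperature zero. This leads him to a third critical depth $H_3$, defined from the meeting time of two independent copies, which governs convergence in law. His last exercise asks how many states are needed to realise prescribed values of the three critical depths.

The constant $H_3$ describes only the slowest phenomenon. Each well of the landscape can carry its own period and can lose it in several stages. We therefore ask the corresponding question for the whole spectrum: *in which directions, and at which rates, can the eigenvalues of a chain on $n$ states jointly approach the unit circle?*

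On the circle itself, Frobenius' theorem says that the eigenvalues form complete groups of roots of unity. We show that near the circle they form stars, which are nested families of such groups, one group for each time scale. Theorem 4.2 states this for all non-negative matrices. It solves the non-negative inverse eigenvalue problem up to an error $O(\log n)$ in the hyperbolic metric. Theorem 4.1 computes the stars of a Markov chain from its stationary flow. At low temperature the error disappears, and Theorems 6.1 and 6.2 answer the question exactly.

Our second main result, Theorem 5.1, concerns the multiplicative reversiblization of Fill [7]. It implies that for any irreducible Markov matrix $p$, any $k$ and any $t\ge n-1$,
$$(2n)^{-9}\,(1-|\lambda_k|)\;\le\;1-s_k(p^t)^{1/t}\;\le\;k\,(1-|\lambda_k|),$$
where $\lambda_k$ is the $k$-th eigenvalue and $s_k$ the $k$-th singular value. The lower bound fails for general contractions, whatever the constant.

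The closest earlier results are the following. Karpelevič [9] found the possible positions of a single eigenvalue. Wentzell [16] expressed the exponents of the eigenvalues of a generator with rare transitions by means of graphs (see also [8]); in discrete time this concerns the distances to the point $1$. Miclo [12] characterised $H_3$ by several ergodic constants. In particular he proved that it is the exponent of the singular gap of a large enough fixed power of the kernel. The inequality above extends that result to all singular values and to a single matrix, with the optimal power.

Among non-asymptotic results, Mehta and Schulman [11] compare $1-\operatorname{Re}\lambda_2$ with the edge expansion. Their bounds have a quadratic loss and depend on the smallest stationary probability. Lange, Liu, Peyerimhoff and Post [10], and Vadhan and Zhang [15], prove Cheeger inequalities for magnetic or rotated Laplacians, which in [15] detect nearly periodic components. These concern auxiliary Hermitian matrices, whereas we locate the eigenvalues of $p$. Powers of $p$ are reversiblized in [13] and [3], and [6] treats relaxation through the two-point motion.

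Lemma 2.1 is standard and Lemma 3.1 is a weak form of [9]. Lemma 3.3 adapts the path method of Diaconis and Stroock [5], whose odd paths correspond to the root of unity $-1$. Controlling an operator with non-negative Hermitian part by its eigenvalues, as in (5), is an idea found in Davies and Simon [4]. To our knowledge the star decomposition, its converse for rare transitions and Theorem 5.1 are new. We have not tried to optimise the powers of $n$.

## 1. Examples of almost periodic spectra

Throughout, $n\ge2$. Lists are unordered and may have repetitions, and eigenvalues are listed with their algebraic multiplicities. We write $\mathbb U_d$ for the group of $d$-th roots of unity and put $R_n=\bigcup_{d\le n}\mathbb U_d$. The angle between two distinct points of $R_n$ is at least $2\pi/n^2$, so
$$|\omega-\omega'|\ge4n^{-2},\qquad\omega\ne\omega'\in R_n.\tag{1}$$

An irreducible Markov matrix $p$ with invariant distribution $\mu$ acts as a contraction on the complex space $L^2(\mu)$, with $\langle f,g\rangle=\sum_x\mu(x)\overline{f(x)}g(x)$. Norms and singular values $s_1\ge\dots\ge s_n$ refer to this space.

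### 1.1. Stars.

**Definition 1.1.** A *star* is a list $(\rho(\omega)\omega)_{\omega\in\mathbb U_d}$, where $d\ge1$ and $\rho:\mathbb U_d\to[0,1]$ satisfies
$$\rho(\omega\omega')\ge\min(\rho(\omega),\rho(\omega')),\qquad\omega,\omega'\in\mathbb U_d.$$

Equivalently, each set $\{\rho>s\}$ is empty or a subgroup. Any single point of $[0,1]$ is a star.

**Proposition 1.1.** *A star is the spectrum of a non-negative $d\times d$ matrix with row sums $\rho(1)$. Hence a union of stars with $n$ terms is the spectrum of a non-negative $n\times n$ matrix.*

*Proof.* For $0\le s<\rho(1)$ we have $\{\rho>s\}=\mathbb U_e$ for some divisor $e$ of $d$. Let $M_s$ be the transition matrix of the random walk on $\mathbb Z/d\mathbb Z$ whose step is $1$ plus a uniformly distributed multiple of $e$. For $\omega\in\mathbb U_d$, the function $y\mapsto\omega^y$ is an eigenvector of $M_s$ with eigenvalue $\omega\mathbf 1(\rho(\omega)>s)$. The matrix $\int_0^{\rho(1)}M_s\,ds$ therefore has the required spectrum and row sums. For a union of stars, take a direct sum. □

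### 1.2. The lazy rotation.

The hyperbolic distance $\delta$ on the open unit disc is given by
$$\cosh^2\frac{\delta(z,w)}2=\frac{|1-\bar zw|^2}{(1-|z|^2)(1-|w|^2)}.\tag{2}$$
A point of the unit circle is declared to be at distance zero from itself and at infinite distance from all other points. Two lists are *within distance $D$* if they can be matched so that corresponding terms are at distance at most $D$.

This metric is suited to relaxation times. If $\delta(z,w)\le D$ in the open disc, then $1-|z|$ and $1-|w|$ agree within a factor $2e^D$, however small they are.

**Proposition 1.2.** *Consider the walk on $\mathbb Z/n\mathbb Z$ with equally likely steps $0$ and $1$. Its spectrum is at distance at least $\log(n/2\pi)$ from every union of stars with $n$ terms.*

*Proof.* One eigenvalue is $\lambda=\cos(\pi/n)e^{i\pi/n}$. Let $z=a\omega$ with $0\le a<1$ and $\omega\in R_n$. The angle between $e^{i\pi/n}$ and $\omega$ is at least $\pi/n$, so $|1-\bar z\lambda|\ge\sin(\pi/n)$. Also $|1-\bar z\lambda|\ge1-a$. By (2),
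$$e^{\delta(z,\lambda)}\ge\frac{(1-a)\sin(\pi/n)}{(1-a^2)\sin^2(\pi/n)}\ge\frac n{2\pi}.\qquad\square$$

### 1.3. Wielandt's chain.

On $\{1,\dots,n\}$ put $p(i,i+1)=1$ for $i<n$ and $p(n,1)=p(n,2)=1/2$. The underlying graph is that of [17].

**Proposition 1.3.** *This chain is irreducible and aperiodic, but $s_2(p^t)=1$ for $t\le n-2$.*

*Proof.* Irreducibility is clear. The possible return times to $n$ are $n-1$ and $n$, which gives aperiodicity. It also shows that, for $t\le n-2$, the events $\{X_t=n\}$ and $\{X_0=n-t\}$ coincide. Thus $p^t$ preserves the norm of $\mathbf 1_{\{n\}}$ as well as that of the constants, and $1$ is a multiple eigenvalue of $(p^t)^*p^t$. □

## 2. Rates attached to a root of unity

In sections 2 to 5, $p$ is an irreducible Markov matrix on a set $E$ with $n$ elements. Its stationary flow is $Q(y,z)=\mu(y)p(y,z)$.

### 2.1. Circuits.

A *circuit* is a closed path of positive length which visits no state twice. We identify it with its set of arrows. For $s\ge0$ let $G(s)=\{(y,z):Q(y,z)>s\}$.

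**Lemma 2.1.** *There are weights $w_c\ge0$ on the circuits such that $Q=\sum_cw_c\mathbf 1_c$. They satisfy*
$$\sum_{c\text{ visiting }x}w_c=\mu(x),\qquad\sum_{c\not\subset G(s)}w_c\le n^2s.$$

*Proof.* The flow into each state equals the flow out of it. A non-zero flow with this property has a circuit in its support. Subtract the largest possible multiple of this circuit and repeat until nothing is left. The first identity follows by summing over the arrows leaving $x$. A circuit not contained in $G(s)$ uses one of the at most $n^2$ arrows where $Q\le s$, and the circuits using any one such arrow have total weight at most $s$. □

We fix such a decomposition.

### 2.2. Construction of the rates.

Order the states by non-increasing values of $\mu$, breaking ties arbitrarily. For $x\in E$ and a scale $\epsilon\ge0$, introduce

- the graph $G_x=G(\epsilon\mu(x))$;
- the strongly connected component $C_x$ of $x$ in $G_x$;
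- its period $d_x$, the greatest common divisor of the lengths of the circuits of $G_x$ in $C_x$, with $d_x=0$ if there is no such circuit.

When $d_x\ge1$, the set $C_x$ splits as usual into $d_x$ cyclic classes. We call $x$ a *bottom* at scale $\epsilon$ if it is the first state of $C_x$.

**Definition 2.1.** For $x\in E$ and $|\omega|=1$, let $\Gamma(x,\omega)$ be the set of sequences $\gamma=(z_0,\dots,z_\ell)$ with $z_0=z_\ell=x$ which visit a state preceding $x$ or satisfy $\omega^\ell\ne1$. Put
$$\kappa(x,\omega)=\frac1{\mu(x)}\max_{\gamma\in\Gamma(x,\omega)}\ \min_{1\le i\le\ell}Q(z_{i-1},z_i),$$
with the convention $\max\emptyset=0$.

Informally, $\kappa(x,\omega)$ is the rate at which the well of $x$ either joins a more probable one or forgets the phase $\omega$. The period of a component is also the greatest common divisor of the lengths of the closed paths through any one of its states. Hence
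$$\kappa(x,\omega)\le\epsilon\iff\text{at scale }\epsilon,\ x\text{ is a bottom and }\omega^{d_x}=1.\tag{3}$$
Since $\Gamma(x,\omega\omega')\subset\Gamma(x,\omega)\cup\Gamma(x,\omega')$, we also have
$$\kappa(x,\omega\omega')\le\max(\kappa(x,\omega),\kappa(x,\omega')).\tag{4}$$

**Lemma 2.2.** *Fix the scale $\epsilon$.*

1. *The components $C_x$ of distinct bottoms are disjoint.*
2. *For any $y\in E$, the first state $x$ of $C_y$ is a bottom, and $G_x\subset G_y$, $C_x\subset C_y$.*
3. *If $\epsilon<n^{-2}$, then $1\le d_x\le n$ for every $x$, and every cyclic class $K$ of $C_x$ satisfies $\mu(K)\ge(1-n^2\epsilon)\mu(x)$.*

*Proof.* If $x$ precedes $y$, then $G_x\subset G_y$, so $C_x\subset C_y$ as soon as these two sets meet. This gives the first two assertions. By Lemma 2.1, the circuits of $G_x$ through $x$ have total weight at least $(1-n^2\epsilon)\mu(x)$. Each of them lies in $C_x$ and visits every cyclic class. This gives the third. □

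When $\kappa(x,\omega)\le\epsilon$, we define the *phase function* $\varphi_{x,\omega}$ at scale $\epsilon$. It vanishes outside $C_x$. For $y\in C_x$ it equals $\omega^\ell$, where $\ell$ is the length of a path of $G_x$ from $x$ to $y$. By (3) the choice of the path does not matter.

## 3. Lemmas on invariant subspaces and paths

For $|\omega|=1$ put $A_\omega=I-\bar\omega p$ and $\nabla g(y,z)=g(z)-\omega g(y)$. Both marginals of $Q$ equal $\mu$, so
$$\mathcal D_\omega(g):=\sum_{y,z}Q(y,z)|\nabla g(y,z)|^2=2\operatorname{Re}\langle g,A_\omega g\rangle .$$

We use two facts from linear algebra. First, by Schur's theorem, any sublist of the spectrum of $p$ is the spectrum of the restriction of $p$ to some invariant subspace. Second, let $B$ be an operator on a space of dimension at most $n$, with spectral radius $\operatorname{spr}(B)$ and with non-negative Hermitian part. The norm of this Hermitian part is at most its trace, so
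$$\operatorname{Re}\langle f,Bf\rangle\le(\operatorname{Re}\operatorname{tr}B)\,\|f\|^2\le n\operatorname{spr}(B)\,\|f\|^2.\tag{5}$$

**Lemma 3.1.** *Every eigenvalue $\lambda$ of $p$ satisfies $\min_{\omega\in R_n}|\lambda-\omega|\le n^2(1-|\lambda|)$.*

The next lemma is the main estimate. It says that phase functions are almost orthogonal to any invariant subspace whose spectrum avoids $\omega$.

**Lemma 3.2.** *Let $|\omega|=1$ and $\epsilon\ge0$. Let $\varphi=\sum_xa_x\varphi_{x,\omega}$ be a linear combination of phase functions at scale $\epsilon$. Let $F$ be an invariant subspace such that every eigenvalue $\lambda$ of $p_{|F}$ satisfies $|\lambda-\omega|\ge r>0$. Then*
$$|\langle\varphi,f\rangle|^2\le\frac{2n^4\epsilon}r\Big(\sum_x|a_x|^2\mu(x)\Big)\|f\|^2,\qquad f\in F.$$

**Lemma 3.3.** *Let $\omega\in R_n$ and $\epsilon>0$. If $f$ vanishes at every $x$ such that $\kappa(x,\omega)\le\epsilon$, then $4\epsilon\|f\|^2\le n^4\mathcal D_\omega(f)$.*

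**Lemma 3.4.** *Let $G$ be a strongly connected oriented graph, with at least one arrow, on a set $C$ of at most $n$ states. Let $S_m$ be the non-oriented graph on $C\times\{0,\dots,m\}$ in which $(u,i+1)$ is joined to $(v,i)$ whenever $(u,v)\in G$. If $y$ and $z$ belong to the same cyclic class, then $(y,0)$ and $(z,0)$ are connected in $S_{n-1}$.*

*Proof of Lemma 3.1.* For a unit eigenvector $f$,
$$\lambda=\langle f,pf\rangle=\sum_cw_c\sum_{(y,z)\in c}\overline{f(y)}f(z).$$
Expand $f$ in a discrete Fourier series along a circuit $c$ of length $\ell$. The inner sum becomes a combination of the points of $\mathbb U_\ell$, with non-negative coefficients whose sum is the sum of $|f|^2$ along $c$. By Lemma 2.1, $\lambda$ is therefore the mean of a random variable $\zeta$ with values in $R_n$. Let $\zeta'$ be an independent copy. By (1) and Jensen's inequality,
$$2(1-|\lambda|)\ge1-|\lambda|^2=\tfrac12\mathbb E|\zeta-\zeta'|^2\ge2n^{-2}\,\mathbb E|\zeta-\zeta'|\ge2n^{-2}\,\mathbb E|\zeta-\lambda|.\qquad\square$$

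*Proof of Lemma 3.2.* Let $B$ be the inverse of $A_\omega$ on $F$, so that $\operatorname{spr}(B)\le1/r$. For $f\in F$ and $g=Bf$ we have $2\operatorname{Re}\langle f,Bf\rangle=\mathcal D_\omega(g)\ge0$. Thus (5) applies and gives
$$\mathcal D_\omega(g)\le\frac{2n}r\|f\|^2.\tag{6}$$
Since $f(y)=-\bar\omega\sum_zp(y,z)\nabla g(y,z)$,
$$\langle\varphi_{x,\omega},f\rangle=-\bar\omega\sum_cw_c\sum_{(y,z)\in c}\overline{\varphi_{x,\omega}(y)}\,\nabla g(y,z).$$

A circuit contained in $G_x$ contributes nothing. Indeed, it either avoids $C_x$ or lies in $C_x$. In the second case $\varphi_{x,\omega}(z)=\omega\varphi_{x,\omega}(y)$ on each of its arrows, so the terms
$$\overline{\varphi_{x,\omega}(y)}\,\nabla g(y,z)=\omega\big(\overline{\varphi_{x,\omega}(z)}g(z)-\overline{\varphi_{x,\omega}(y)}g(y)\big)$$
add up to zero.

The remaining flow $Q_x=\sum_{c\not\subset G_x}w_c\mathbf 1_c$ is at most $Q$. By Lemma 2.1 its row sums are at most $n^2\epsilon\mu(x)$. The sets $C_x$ involved are disjoint by Lemma 2.2, so the Cauchy–Schwarz inequality gives
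$$|\langle\varphi,f\rangle|^2\le\Big(\sum_x\sum_{y\in C_x}\sum_z|a_x|\,Q_x(y,z)\,|\nabla g(y,z)|\Big)^2\le n^3\epsilon\Big(\sum_x|a_x|^2\mu(x)\Big)\mathcal D_\omega(g).$$
We conclude by (6). □

*Proof of Lemma 3.3.* Work at scale $\epsilon$. Fix $y\in E$ and let $x$ be the first state of $C_y$, which is a bottom. Along any arrow, $|f|$ changes by at most $|\nabla f|$.

If $\omega^{d_x}=1$, then $f(x)=0$ by (3). Hence $|f(y)|$ is at most the sum of $|\nabla f|$ along a simple path of $G_y$ from $y$ to $x$.

Otherwise $G_x\subset G_y$ has a circuit $c$ in $C_x\subset C_y$ whose length satisfies $\omega^\ell\ne1$. Then $|1-\omega^\ell|\ge4/n$, because $\omega\in R_n$. Going once around $c$ from any of its states $z$ gives
$$|1-\omega^\ell|\,|f(z)|\le\sum_c|\nabla f|.$$
Join $y$ to $c$ by a shortest path of $G_y$.

In both cases we obtain a set $L\subset G_y$ of at most $n$ arrows such that $|f(y)|\le\frac n2\sum_L|\nabla f|$. As $Q>\epsilon\mu(y)$ on $L$, the Cauchy–Schwarz inequality gives $4\epsilon\mu(y)|f(y)|^2\le n^3\mathcal D_\omega(f)$. Sum over $y$. □

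*Proof of Lemma 3.4.* Write $v\sim_mv'$ if $(v,0)$ and $(v',0)$ are connected in $S_m$. These equivalence relations increase with $m$. The number of classes can drop at most $n-1$ times, so $\sim_m$ and $\sim_{m+1}$ coincide for some $m\le n-1$. Fix this $m$.

Suppose that $u\sim_mu'$ and that $(u,v),(u',v')\in G$. Shift a path from $(u,0)$ to $(u',0)$ up by one level and attach $(v,0)$ and $(v',0)$ to its ends. This shows that $v\sim_{m+1}v'$, and hence that $v\sim_mv'$.

By induction, two paths of $G$ with the same origin and the same length have equivalent end points. If $y$ and $z$ are in the same cyclic class, both can be reached from $y$ in $N$ steps, for any large enough multiple $N$ of the period. Therefore $y\sim_mz$. □

## 4. Star decomposition of the spectrum

### 4.1. Distances to a given root of unity.

For $\omega\in R_n$, let $r_1(\omega)\le\dots\le r_n(\omega)$ be the numbers $|\lambda-\omega|$, where $\lambda$ runs through the spectrum of $p$. Let $\kappa_1(\omega)\le\dots\le\kappa_n(\omega)$ be the numbers $\kappa(x,\omega)$, $x\in E$. For each $\omega$ we fix corresponding rankings of the eigenvalues and of the states.

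**Proposition 4.1.** *For any $\omega\in R_n$ and any $k$,*
$$n^{-5}\kappa_k(\omega)\le r_k(\omega)\le2n^4\kappa_k(\omega)\le n^5\kappa_k(\omega).$$

*Proof.* For the upper bound we may assume that $r_k(\omega)>0$. Take $\epsilon=\kappa_k(\omega)$. The phase functions $\varphi_{x,\omega}$ at this scale have disjoint supports and span a space of dimension at least $k$. Let $F$ be an invariant subspace carrying the eigenvalues of ranks $k,\dots,n$. Its dimension is $n-k+1$, so it contains a non-zero combination $\varphi=\sum a_x\varphi_{x,\omega}$. Apply Lemma 3.2 with $f=\varphi$. Since $\sum|a_x|^2\mu(x)\le\|\varphi\|^2$, we get $r_k(\omega)\le2n^4\epsilon$.

For the lower bound let $0<\epsilon<\kappa_k(\omega)$. At most $k-1$ states satisfy $\kappa(x,\omega)\le\epsilon$. An invariant subspace carrying the eigenvalues of ranks $1,\dots,k$ therefore contains a unit vector $f$ vanishing at these states. Applying (5) to the restriction of $A_\omega$ gives $\mathcal D_\omega(f)\le2nr_k(\omega)$. Lemma 3.3 then gives $4\epsilon\le2n^5r_k(\omega)$. Let $\epsilon$ increase to $\kappa_k(\omega)$. □

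### 4.2. Location of the eigenvalues.

**Definition 4.1.** A *slow mode* is a pair $(x,\omega)$, with $x\in E$ and $|\omega|=1$, such that $\kappa(x,\omega)<n^{-6}$.

By (3) and Lemma 2.2, every slow mode has $\omega\in R_n$.

**Theorem 4.1.** *There is a one to one map from the slow modes into the list of eigenvalues of $p$ with the following properties. The eigenvalue $\lambda$ assigned to $(x,\omega)$ satisfies*
$$n^{-5}\kappa(x,\omega)\le|\lambda-\omega|\le n^5\kappa(x,\omega),\qquad n^{-2}|\lambda-\omega|\le1-|\lambda|\le|\lambda-\omega|.$$
*Every other eigenvalue satisfies $1-|\lambda|\ge2n^{-13}$.*

*Proof.* If $(x,\omega)$ is slow and $x$ has rank $k$ for $\omega$, assign to it the eigenvalue $\lambda$ of rank $k$ for $\omega$. Proposition 4.1 gives the first pair of inequalities, and also $|\lambda-\omega|<2n^{-2}$. By (1), $\omega$ is the unique point of $R_n$ nearest to $\lambda$. Hence the map is one to one, and the second pair of inequalities follows from Lemma 3.1 and the triangle inequality.

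Let $\lambda$ be an eigenvalue which has not been assigned. Let $\omega$ be a nearest point of $R_n$, and let $k$ be the rank of $\lambda$ for $\omega$. Then $\kappa_k(\omega)\ge n^{-6}$. The last step of the proof of Proposition 4.1 gives $|\lambda-\omega|\ge2n^{-5}\kappa_k(\omega)\ge2n^{-11}$, and Lemma 3.1 finishes the proof. □

**Theorem 4.2 (star decomposition).** *The spectrum of any non-negative $n\times n$ matrix of spectral radius at most one is within hyperbolic distance $13\log n$ of a union of stars with $n$ terms.*

*Every such union is itself the spectrum of such a matrix. The bound $13\log n$ cannot be replaced by any number smaller than $\log(n/2\pi)$.*

*Proof.* The last two statements are Propositions 1.1 and 1.2.

Consider first an irreducible Markov matrix. For each $x$, the set of $\omega$ such that $(x,\omega)$ is slow is finite, and it is stable under multiplication by (4). It is thus empty or a group $\mathbb U_d$. In the second case, (4) shows that the points $(1-\kappa(x,\omega))\omega$ form a star. Match these points with the eigenvalues assigned in Theorem 4.1. Match each remaining eigenvalue with a copy of the star $\{0\}$.

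Let $(x,\omega)$ be a slow mode with eigenvalue $\lambda$. Write $\kappa=\kappa(x,\omega)$, $z=(1-\kappa)\omega$ and $r=|\lambda-\omega|$. If $\kappa=0$, then $\lambda=z$. Otherwise we have $|1-\bar z\lambda|\le r+\kappa$, $1-|z|^2\ge\kappa$ and $1-|\lambda|^2\ge n^{-2}r$. By (2),
$$e^{\delta(z,\lambda)}\le4\cosh^2\frac{\delta(z,\lambda)}2\le\frac{4n^2(r+\kappa)^2}{r\kappa}\le16n^7\le n^{13}.$$
A remaining eigenvalue satisfies $e^{\delta(0,\lambda)}=(1+|\lambda|)/(1-|\lambda|)\le n^{13}$.

The spectrum of a general non-negative matrix is the union of the spectra of the diagonal blocks of its Frobenius normal form. A block of size one gives a star. A larger block is irreducible, so it is similar to $ap$ for some $0<a\le1$ and some irreducible Markov matrix $p$. The map $z\mapsto az$ sends stars to stars, and it does not increase $\delta$ by the Schwarz–Pick lemma. □

*Remarks:*

- Eigenvalues of modulus one are matched exactly. For them the theorem reduces to Frobenius' statement that they form a union of groups $\mathbb U_d$.
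- The theorem restricts only the eigenvalues within a negative power of $n$ of the circle. For these it is uniform. It depends neither on $\min\mu$ nor on the conditioning of the eigenvectors, and it allows Jordan blocks.

### 4.3. An obstruction linking two time scales.

The star condition is stronger than Frobenius' condition imposed at each scale separately. Let $u=e^{i\pi/3}$ and $0<\eta<1/2$. Put $a=1-\eta^2$, $b=1-\eta$, and consider
$$\Lambda_\eta=(1,\ a,\ -a,\ au^2,\ a\bar u^2,\ bu,\ b\bar u).$$
The directions of the first five terms form $\mathbb U_2$ and $\mathbb U_3$. The directions of all seven form $\mathbb U_1$ and $\mathbb U_6$.

The sum of the $t$-th powers of the terms is $1-a^t+b^t$, $1+a^t-b^t$, $1+2a^t-2b^t$ or $1+4a^t+2b^t$, according as $t\equiv\pm1,\pm2,3$ or $0$ modulo $6$. It is always positive. Boyle and Handelman [1] proved that a self-conjugate list of non-zero numbers, with one strictly dominant positive term and positive power sums, is the non-zero spectrum of a primitive matrix. After a diagonal similarity, $\Lambda_\eta$ is thus the non-zero spectrum of an irreducible Markov matrix.

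**Proposition 4.2.** *Any irreducible Markov matrix with non-zero spectrum $\Lambda_\eta$ has at least $(2\eta)^{-1/10}$ states.*

*Proof.* Assume that $n^{10}\eta<1/2$. We use Proposition 4.1 repeatedly. Since $r_1(u)=\eta$, some state $x$ has $\kappa(x,u)\le n^5\eta$. For $\omega\in\{u^2,u^3\}$ we have $r_1(\omega)=\eta^2$ and $r_2(\omega)\ge1/2$. By (4),
$$\kappa(x,\omega)\le n^5\eta<n^{-5}/2\le\kappa_2(\omega).$$
Hence $\kappa(x,\omega)=\kappa_1(\omega)\le n^5\eta^2$. As $u=u^3u^2u^2$, (4) gives $\kappa(x,u)\le n^5\eta^2$. Then $\eta=r_1(u)\le n^{10}\eta^2$, a contradiction. □

## 5. Singular values after $n-1$ steps

Yamamoto's theorem [18] says that $s_k(p^t)^{1/t}$ tends to the $k$-th largest modulus of an eigenvalue. We show that, for Markov matrices, its distance to $1$ has the right order as soon as $t=n-1$.

**Theorem 5.1.** *Let $F\ne\{0\}$ be an invariant subspace of $p$ and let $\theta=1-\operatorname{spr}(p_{|F})$. Then*
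$$\|p^{n-1}f\|^2\le\Big(1-\frac\theta{128\,n^8}\Big)\|f\|^2,\qquad f\in F.$$

*Proof.* We may assume that $\theta>0$ and $\|f\|=1$. Summing conditional variances gives
$$\mathcal E:=1-\|p^{n-1}f\|^2=\sum_{i=0}^{n-2}\sum_{u,v}Q(u,v)\,|p^if(v)-p^{i+1}f(u)|^2.\tag{7}$$
Work at scale $\epsilon=\theta/(32n^5)$. Choose $y$ with $\mu(y)|f(y)|^2\ge1/n$, and let $x$ be the first state of $C_y$. We will find a state $z$, in the cyclic class of $y$, at which $f$ is much smaller than at $y$.

By Lemma 2.2, $x$ is a bottom, $d_x\ge1$, and $d_y$ divides $d_x$. A circuit of $G_x$ in $C_x$ is also a circuit of $G_y$ in $C_y$, so it meets the cyclic class of $y$. It follows that this class contains a whole cyclic class $K$ of $C_x$. Lemma 2.2 gives $\mu(K)\ge\mu(x)/2$.

For some integer $j$ we have $\mathbf 1_K=d_x^{-1}\sum_{\omega\in\mathbb U_{d_x}}\omega^{-j}\varphi_{x,\omega}$. Apply Lemma 3.2 to each term, with $r=\theta$. This gives
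$$|\langle\mathbf 1_K,f\rangle|^2\le\frac{2n^4\epsilon}\theta\,\mu(x)=\frac{\mu(x)}{16n}.$$
As $\mu(x)\ge\mu(y)$, the $\mu$-average of $f$ over $K$ has modulus at most $\frac12(n\mu(y))^{-1/2}$. But $|f(y)|\ge(n\mu(y))^{-1/2}$. Hence some $z\in K$ satisfies
$$|f(y)-f(z)|^2\ge\frac1{4n\mu(y)}.\tag{8}$$

Now apply Lemma 3.4 to the restriction of $G_y$ to $C_y$. It provides a simple path from $(y,0)$ to $(z,0)$ in $S_{n-1}$, which has fewer than $n^2$ edges. Consider the function $(v,i)\mapsto p^if(v)$ along this path. Its squared increments appear in distinct terms of (7), with weights larger than $\epsilon\mu(y)$. Therefore
$$|f(y)-f(z)|^2\le\frac{n^2\mathcal E}{\epsilon\mu(y)}.$$
Comparing with (8), we get $\mathcal E\ge\epsilon/(4n^3)=\theta/(128n^8)$. □

**Corollary 5.1.** *Number the eigenvalues of $p$ by non-increasing modulus. For any $k$ and any $t\ge n-1$,*
$$(2n)^{-9}(1-|\lambda_k|)\le1-s_k(p^t)^{1/t}\le k(1-|\lambda_k|).$$
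*For $1\le t\le n-2$ the lower bound fails in general, whatever positive constant replaces $(2n)^{-9}$.*

*Proof.* Let $F$ be an invariant subspace carrying $\lambda_k,\dots,\lambda_n$. It has codimension $k-1$, so $s_k(p^t)\le\|p^t_{|F}\|$. Since $\lfloor t/(n-1)\rfloor\ge t/(2n)$, iterating Theorem 5.1 gives
$$s_k(p^t)^{1/t}\le\Big(1-\frac{1-|\lambda_k|}{128n^8}\Big)^{1/(4n)}\le1-\frac{1-|\lambda_k|}{512n^9}.$$
In the other direction, all singular values are at most one, so Weyl's inequality gives
$$s_k(p^t)\ge\prod_{j\le k}s_j(p^t)\ge\prod_{j\le k}|\lambda_j|^t\ge|\lambda_k|^{kt}.$$
The last statement follows from Proposition 1.3. □

*Remarks:*

- Pták [14] proved that a contraction $T$ of an $m$-dimensional Hilbert space with $\operatorname{spr}(T)<1$ satisfies $\|T^m\|<1$. The linear dependence on the gap in Theorem 5.1 is not true in that generality. The matrix $T=\begin{pmatrix}a&1-a^2\\0&a\end{pmatrix}$, $0<a<1$, is a contraction, and $\|T^t\|$ is the positive root of $s^2-ta^{t-1}(1-a^2)s=a^{2t}$. For fixed $t$ this gives $1-\|T^t\|=O((1-a)^3)$ as $a\to1$.
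- Some power of $n$ must be lost. Let $q$ move from $i\in\{1,\dots,n\}$ to $1$ with probability $1/n$, and to $\min(i+1,n)$ otherwise. It is nilpotent modulo the constants, so $p=(1-\alpha)I+\alpha q$ has $1-|\lambda_2|=\alpha$. Here $\mu(n)\le1/2$, and the test function $\mathbf 1_{\{n\}}-\mu(n)$ gives $s_2(p^t)\ge1-2t\alpha/n$. Letting $\alpha\to0$ shows that the constant in the lower bound of Corollary 5.1 cannot exceed $2/n$.

## 6. Application to Markov chains with rare transitions

### 6.1. The slow spectrum of a rate function.

Let $(p_\beta)$ be a family of Markov matrices on $E$ such that
$$-\beta^{-1}\log p_\beta(y,z)\longrightarrow V(y,z)\in[0,+\infty]\qquad(\beta\to+\infty).$$
We assume in this section that the matrix $e^{-V}$ is irreducible and aperiodic. By [2, Proposition 4.1], $-\beta^{-1}\log\mu_\beta$ converges to a finite function $\tilde U$ with minimum zero, the virtual energy. The elevation of a path $\gamma=(z_0,\dots,z_\ell)$ is
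$$H(\gamma)=\max_{1\le i\le\ell}\big(\tilde U(z_{i-1})+V(z_{i-1},z_i)\big).$$
Order the states by non-decreasing virtual energy, and let $x_1$ be the first.

**Definition 6.1.** For $x\in E$ and $|\omega|=1$ put
$$h(x,\omega)=\min_{\gamma\in\Gamma(x,\omega)}H(\gamma)-\tilde U(x),$$
with $\min\emptyset=+\infty$. The *slow spectrum* $\Sigma(V)$ is the list of the pairs $(\omega,h(x,\omega))$ for which $h(x,\omega)>0$.

By irreducibility and aperiodicity, $h(x_1,1)$ is the only infinite value.

The list $\Sigma(V)$ does not depend on how ties are broken. To see this, fix $a>0$ and argue as for (3). The states $x$ with $h(x,\omega)\ge a$ are exactly the first states of the sets $C$ with the following two properties: $C$ is a strongly connected component of
$$\{(y,z):\tilde U(y)+V(y,z)<\min_C\tilde U+a\},$$
and its period $d$ in this graph satisfies $\omega^d=1$. The number of these sets does not depend on the order. They are cycles in the sense of Freidlin and Wentzell, by [2, Propositions 4.14 and 4.18].

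**Theorem 6.1.** *The list $\Sigma(V)=((\omega_j,h_j))_{1\le j\le m}$ has $m\le n$ terms. The eigenvalues $\lambda_j(\beta)$ of $p_\beta$ can be numbered so that*
$$\lim_{\beta\to+\infty}-\frac1\beta\log(1-|\lambda_j(\beta)|)=\lim_{\beta\to+\infty}-\frac1\beta\log|\lambda_j(\beta)-\omega_j|=h_j,\qquad j\le m,$$
$$\lim_{\beta\to+\infty}-\frac1\beta\log(1-|\lambda_j(\beta)|)=0,\qquad j>m.$$

*Proof.* For large $\beta$, any order by non-increasing $\mu_\beta$ is an order by non-decreasing $\tilde U$. There are finitely many orders and they all give the same list $\Sigma(V)$. Splitting the values of $\beta$ into finitely many sets, we may assume that the order is fixed.

The maximum in Definition 2.1 depends only on finitely many sets of arrows. Hence $-\beta^{-1}\log\kappa_\beta(x,\omega)\to h(x,\omega)$. A pair with $h(x,\omega)>0$ is thus a slow mode for large $\beta$. All slow modes lie in the finite set $E\times R_n$, and those with $h(x,\omega)=0$ satisfy $\kappa_\beta(x,\omega)=e^{-o(\beta)}$. All the assertions now follow from Theorem 4.1. □

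### 6.2. Which slow spectra occur.

**Theorem 6.2.** *Let $\Sigma$ be a list of pairs $(\omega,h)$ with $|\omega|=1$ and $0<h\le+\infty$. It is the slow spectrum of a family with rare transitions on $n$ states, with irreducible aperiodic rate function, if and only if the following three conditions hold.*

1. *It has at most $n$ terms.*
2. *Exactly one term has $h=+\infty$.*
3. *It splits into sublists of the form $(\omega,h_i(\omega))_{\omega\in\mathbb U_{d_i}}$, where $h_i(\omega\omega')\ge\min(h_i(\omega),h_i(\omega'))$.*

*Proof.* We have seen that the first two conditions are necessary. For the third, group the terms according to the state $x$. The inclusion used for (4) gives $h(x,\omega\omega')\ge\min(h(x,\omega),h(x,\omega'))$. The finite set $\{\omega:h(x,\omega)>0\}$ is therefore empty or a group.

Conversely, assume the three conditions. Each $h_i$ is maximal at $1$, so we may suppose that $h_1(1)=+\infty$. Apply the construction of Proposition 1.1 to the functions $\rho_i=1-e^{-\beta h_i}$. Form the direct sum, and add zero blocks to reach size $n$. The first block is a Markov matrix. In every other row, send the missing mass to a fixed state of the first block. This gives a block triangular Markov matrix $M_\beta$ with the same spectrum.

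Choose $L>0$ larger than all the finite exponents and put
$$p_\beta(y,z)=(1-e^{-\beta L})M_\beta(y,z)+e^{-\beta L}/n.$$
Each entry is a finite linear combination of real exponentials of $\beta$ and lies between $e^{-\beta L}/n$ and $1$. The family therefore has rare transitions, with a rate function that is finite everywhere.

Modulo the constants, $p_\beta$ acts as $(1-e^{-\beta L})M_\beta$. Its eigenvalues are thus $1$, some zeros, and the numbers $(1-e^{-\beta L})(1-e^{-\beta h})\omega$ for the terms of $\Sigma$ with $h<+\infty$. By Theorem 6.1 its slow spectrum is $\Sigma$. □

### 6.3. The critical depths.

We finally locate Catoni's constants in the slow spectrum; compare the characterisations of $H_3$ in [12]. Let $H(x,y)$ be the least elevation of a path from $x$ to $y$. By [2, Propositions 4.14 and 4.15], this function is symmetric and the second critical depth is
$$H_2=\max_{x\ne x_1}\big(H(x,x_1)-\tilde U(x)\big).$$
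The third is $H_3=\lim\beta^{-1}\log T_\beta$, where $T_\beta$ is the largest expected meeting time of two independent copies of the chain.

**Corollary 6.1.** *The depth $H_3$ is the largest finite exponent in $\Sigma(V)$, and $H_2$ is the largest finite exponent attached to $\omega=1$; an empty maximum is read as zero. Moreover $H_3=\max(H_2,A)$, where $A$ is the least $a$ such that the lengths of the closed paths through $x_1$ of elevation at most $a$ have greatest common divisor one.*

*Proof.* Let $\theta_\beta=1-|\lambda_2|$, the eigenvalues of $p_\beta$ being ordered by non-increasing modulus. Apply the coupling inequality to the oscillation of an eigenvector for $\lambda_2$. With Markov's inequality it gives $(1-\theta_\beta)^t\le T_\beta/t$. Taking $t=\lceil2T_\beta\rceil$ yields $\theta_\beta\ge1/(6T_\beta)$.

In the other direction,
$$|p_\beta^t(x,x_1)-\mu_\beta(x_1)|\le s_2(p_\beta^t)\,\mu_\beta(x)^{-1/2},$$
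and the same bound holds with $x_1$ replaced by a most probable state $x_*$. By Corollary 5.1, some $t=O(\beta/\theta_\beta)$ satisfies $p^t_\beta(x,x_*)\ge1/(2n)$ for all $x$. Hence $T_\beta\le4n^2t$. Thus $H_3=\lim-\beta^{-1}\log\theta_\beta$, and the first assertion follows from Theorem 6.1.

For $x\ne x_1$, the symmetry of $H$ gives
$$h(x,1)=\min_{y\text{ preceding }x}H(x,y)-\tilde U(x).$$
The maximum $h_*$ of these numbers is clearly at most $H_2$. Since $H(x,x_1)\le\max(H(x,y),H(y,x_1))$, induction along the order gives $H(x,x_1)\le\tilde U(x)+h_*$. Therefore $h_*=H_2$.

Finally $h(x,\omega)\le h(x,1)$ for all $x$ and $\omega$, and $\max_{\omega\ne1}h(x_1,\omega)=A$ by Definition 6.1. This gives the formula for $H_3$. □
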